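# A Short Proof of the Half-Integral Bound and the 2-Approximation for Bounded Integer Programs with Two Variables per Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider minimizing a nonnegative linear function of $n$ integer variables with values between $0$ and $U$, subject to $m$ linear inequalities in at most two variables each. Hochbaum, Megiddo, Naor and Tamir showed that, for a feasible instance, $O(mnU^2\log(Un^2/m))$ time suffices to find a 2-approximate solution, together with a half-integral solution whose value lies between half the optimum and the optimum. We give a short proof on a single graph. The strong components of an implication graph are sorted topologically with the source side of a minimum cut placed last, and each literal is declared true if it comes after its negation. One chain of inequalities shows that the result is feasible, and the position of the cut gives the factor 2. A few more lines identify variables that can be fixed without changing the optimum.

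## 1. Introduction

We study the problem

$$\begin{aligned} &\text{Minimize} && \boldsymbol w\cdot\boldsymbol x \\ &\text{subject to} && a_i x_{j_i}+b_i x_{k_i}\ge c_i && (i=1,\ldots,m)\\ &&& 0\le x_j\le u_j,\quad x_j \text{ integer} && (j=1,\ldots,n), \end{aligned}\tag{IP}$$

with integer data and $\boldsymbol w\ge \boldsymbol 0$. The coefficients $a_i,b_i$ may have any sign, or be zero. Let $U=\max_j u_j\ge1$, and let OPT be the optimal value. A variable that occurs in no inequality can be set to zero, so we assume $n\le 2m$. Running times count arithmetic operations, and in them $\log t$ stands for $\log(2+t)$.

The best known special case is vertex cover. Its linear relaxation has a half-integral optimum, which rounds to a 2-approximation and whose integer components extend to an optimal cover (Nemhauser and Trotter [14]). Hochbaum, Megiddo, Naor and Tamir [9] carried these facts over to (IP). Their main result [9, Theorem 5.2] produces, for a feasible instance, a feasible solution $\hat{\boldsymbol x}$ and a half-integral vector $\boldsymbol h$ satisfying the inequalities and bounds, such that

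$$\boldsymbol w\cdot\boldsymbol h\ \le\ \mathrm{OPT}\ \le\ \boldsymbol w\cdot\hat{\boldsymbol x}\ \le\ 2\,\boldsymbol w\cdot\boldsymbol h .$$

The running time is $O(mnU^2\log(Un^2/m))$.

The proof in [9] has four stages. It doubles the variables to obtain a monotone system, as in [4], and reduces that system to a minimum cut, as in [10]. A second reduction, to 2-satisfiability (2-SAT), supplies some feasible solution. Finally, a case analysis shows that this solution can be combined with the cut. The later treatment in [8] has the same stages.

The simplest alternative we know is that of Bar-Yehuda and Rawitz [2]; see also Gusfield and Pitt [7] for the binary case. The algorithm of [2] alternates propagation of bounds with reductions of the weights, and is analyzed by the local-ratio technique. It takes $O(mnU)$ time, which is faster than both [9] and the algorithm below. It gives the ratio 2, but not the vector $\boldsymbol h$.

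Our proof starts from the rule of Aspvall, Plass and Tarjan [1], which solves 2-SAT using a topological order of an implication graph. The rule works for *every* such order, and the source side of a finite cut can always be moved to the end of the order. After this move, the step that finds a feasible solution also rounds the cut. We therefore need no preliminary feasible solution, no second reduction and no case analysis for the rounding. Nor do we need the propagation, weight reductions and induction of the local-ratio method.

Only two results are quoted, and both serve only to bound the running time. In a directed graph with $N$ nodes and $M$ arcs, the strong components can be listed in topological order in $O(N+M)$ time [16]. Given a source, a sink and nonnegative capacities, a minimum cut can be found in $O(NM\log(N^2/M))$ time [6]. Each corresponds to a special case that any proof of the full result must handle: finding $\hat{\boldsymbol x}$ includes solving 2-SAT, and finding $\boldsymbol h$ includes computing the minimum weight of a vertex cover in a bipartite graph.

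Section 2 defines the network and describes its cuts. Section 3 gives the algorithm and proves the main theorem. Section 4, which that proof does not use, recovers the particular rounding of [9] and its result on fixing variables.

## 2. The network of literals and its cuts

Let $B$ be the set of integer vectors $\boldsymbol x$ with $\boldsymbol 0\le\boldsymbol x\le\boldsymbol u$. A *term* is a function $f=ax_j$ with $a$ an integer, so each inequality of (IP) reads $f+g\ge c$ for two terms $f,g$. For an integer $r$, let $[f\ge r]$ and $[f\le r]$ be the subsets of $B$ on which the bracketed condition holds. These subsets are the *literals*. The *negation* of a literal $v$ is the literal $\neg v=B\setminus v$.

The nodes of the network are the literals. The source is $B$ ("true") and the sink is $\emptyset$ ("false"). The *hard* arcs have infinite capacity. First, each variable contributes two chains of hard arcs:

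$$\begin{aligned}&\emptyset\to[x_j\ge u_j]\to\cdots\to[x_j\ge1]\to B,\\ &\emptyset\to[x_j\le 0]\to\cdots\to[x_j\le u_j-1]\to B.\end{aligned}\tag{1}$$

Every literal lies on one of these chains. Second, each inequality $f+g\ge c$ contributes, for each value $r$ that $f$ takes on $B$, the hard arcs

$$[f\le r]\to[g\ge c-r]\qquad\text{and}\qquad[g\le c-r-1]\to[f\ge r+1].\tag{2}$$

In both (1) and (2) the arcs come in contrapositive pairs:

$$\text{if } v\to v' \text{ is a hard arc, then so is } \neg v'\to\neg v.\tag{3}$$

The objective function is represented by *soft* arcs of capacity $w_j/2$:

$$[x_j\ge k]\to\emptyset\qquad\text{and}\qquad B\to[x_j\le k-1]\qquad(j=1,\ldots,n;\ k=1,\ldots,u_j).$$

Call a set of literals *closed* if it contains $B$, omits $\emptyset$, and no hard arc leaves it. The closed sets are the source sides of the finite cuts. The *capacity* of a closed set is the total capacity of the arcs leaving it.

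A closed set meets each chain in a final segment. It therefore has the form

$$C(\boldsymbol p,\boldsymbol q)=\bigcup_{j=1}^n\Big(\{[x_j\ge k] : k\le p_j\}\cup\{[x_j\le k] : k\ge q_j\}\Big)$$

for some $\boldsymbol p,\boldsymbol q\in B$. We do not require $\boldsymbol p\le\boldsymbol q$. Conversely, every set of this form contains $B$, omits $\emptyset$, and is left by no arc of (1).

Fix $\boldsymbol p,\boldsymbol q\in B$. For a term $f=ax_j$, let $(\underline f,\overline f)$ be $(ap_j,aq_j)$ if $a\ge0$, and $(aq_j,ap_j)$ otherwise. Then

$$[f\ge r]\in C(\boldsymbol p,\boldsymbol q)\iff r\le\underline f,\qquad [f\le r]\in C(\boldsymbol p,\boldsymbol q)\iff r\ge\overline f.\tag{4}$$

For $a\ne0$ this is the definition of $C(\boldsymbol p,\boldsymbol q)$ after division by $a$. For $a=0$ it says that the set contains $B$ and omits $\emptyset$.

**Lemma 2.1.** *The set $C(\boldsymbol p,\boldsymbol q)$ is closed if and only if, for every inequality $f+g\ge c$ of* (IP),

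$$\overline f+\underline g\ge c\qquad\text{and}\qquad\underline f+\overline g\ge c.\tag{5}$$

*In that case $\boldsymbol h=\frac12(\boldsymbol p+\boldsymbol q)$ satisfies the inequalities and bounds of* (IP), *and the capacity of the set is $\boldsymbol w\cdot\boldsymbol h$. In particular, $\boldsymbol z\in B$ is feasible if and only if $C(\boldsymbol z,\boldsymbol z)$ is closed.*

*Proof:* By (4), the first arc in (2) leaves the set exactly when $\overline f\le r<c-\underline g$, and the second exactly when $\underline f\le r<c-\overline g$. Both $\overline f$ and $\underline f$ are values of $f$ on $B$, so (5) holds if and only if no such arc leaves.

Adding the two parts of (5) gives $f(\boldsymbol h)+g(\boldsymbol h)\ge c$, and $\boldsymbol h$ inherits the bounds from $\boldsymbol p$ and $\boldsymbol q$. Of the soft arcs of $x_j$, exactly $p_j$ of the first kind and $q_j$ of the second leave the set, which gives the capacity. For $\boldsymbol p=\boldsymbol q=\boldsymbol z$, both parts of (5) read $f(\boldsymbol z)+g(\boldsymbol z)\ge c$. ∎

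## 3. Computing the bound and the approximate solution

A *component* is a strong component of the graph of hard arcs. Every closed set is a union of components. A list of the components is *topological* if no hard arc goes from a later component to an earlier one. The algorithm has three steps.

1. List the components topologically. If some literal shares a component with its negation, report that (IP) is infeasible and stop.
2. Find a closed set $C=C(\boldsymbol p,\boldsymbol q)$ of minimum capacity, and put $\boldsymbol h=\frac12(\boldsymbol p+\boldsymbol q)$. Move the components of $C$ to the end of the list, keeping their relative order.
3. Let $T$ be the set of literals that now come later than their negations. Let $\hat x_j$ be the largest $k$ with $[x_j\ge k]\in T$.

**Theorem 3.1.** *The algorithm runs in $O(mnU^2\log(Un^2/m))$ time, and it stops in Step 1 exactly when* (IP) *is infeasible. Otherwise:*

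(i) *The vector $\hat{\boldsymbol x}$ is feasible for* (IP), *$\hat{\boldsymbol x}\le2\boldsymbol h$, and $\boldsymbol w\cdot\hat{\boldsymbol x}\le 2\,\mathrm{OPT}$.*

(ii) *The vector $\boldsymbol h$ is half-integral, satisfies the inequalities and bounds of* (IP), *and $\frac12\mathrm{OPT}\le\boldsymbol w\cdot\boldsymbol h\le\mathrm{OPT}$.*

*Proof:* If $\boldsymbol z$ is feasible, then the closed set $C(\boldsymbol z,\boldsymbol z)$ separates every literal from its negation. So the algorithm stops in Step 1 only on infeasible instances.

Suppose that it does not stop. By (1) there is a hard path from $\emptyset$ to $B$, so there is none from $B$ to $\emptyset$. The literals reachable from $B$ by hard arcs thus form a closed set, and Step 2 is well defined.

No hard arc leaves $C$, so the list is still topological after Step 2. Let $\rho(v)$ be the position in it of the component of $v$. If $v\in T$ and $v\to v'$ is a hard arc, then by (3),

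$$\rho(v')\ \ge\ \rho(v)\ >\ \rho(\neg v)\ \ge\ \rho(\neg v'),$$

so $v'\in T$. Also $\rho(B)>\rho(\emptyset)$, and hence $T$ is closed. For all $j$ and $k$, it contains exactly one of $[x_j\le k]$ and $[x_j\ge k+1]$. Therefore $T=C(\hat{\boldsymbol x},\hat{\boldsymbol x})$, and $\hat{\boldsymbol x}$ is feasible by Lemma 2.1.

For $k=\max\{p_j,q_j\}$, the literal $[x_j\le k]$ lies in $C$ and its negation does not. Since $C$ comes last, this literal lies in $T$. Thus

$$\hat x_j\le\max\{p_j,q_j\}\le p_j+q_j=2h_j.$$

By Lemma 2.1, $\boldsymbol h$ satisfies the inequalities and bounds, and an optimal solution gives a closed set of capacity OPT. As $C$ has minimum capacity and $\boldsymbol w\ge\boldsymbol 0$,

$$\boldsymbol w\cdot\boldsymbol h\le\mathrm{OPT}\le\boldsymbol w\cdot\hat{\boldsymbol x}\le2\,\boldsymbol w\cdot\boldsymbol h.$$

This proves (i) and (ii).

The network has $O(nU)$ nodes and $O(mU)$ arcs, and each arc is computed in constant time. Infinite capacities may be replaced by $1+\boldsymbol w\cdot\boldsymbol u$. The minimum cut takes the stated time by [6], and all other work is linear in the size of the network by [16]. ∎

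## 4. Fixing variables by taking medians

The rounding in [9] starts from an arbitrary feasible solution and moves each coordinate into the interval between $p_j$ and $q_j$. Its properties follow from the fact that unions and intersections of closed sets are closed.

**Theorem 4.1.** *Let $C(\boldsymbol p,\boldsymbol q)$ be any closed set of minimum capacity, let $\boldsymbol z$ be any feasible solution of* (IP), *and let $\ell_j$ be the median of $p_j,q_j,z_j$. Then $\boldsymbol\ell$ is feasible, $\boldsymbol w\cdot\boldsymbol\ell\le2\,\mathrm{OPT}$, and $\boldsymbol w\cdot\boldsymbol\ell\le\boldsymbol w\cdot\boldsymbol z$. Consequently, some optimal solution has $x_j$ between $p_j$ and $q_j$ for every $j$.*

*Proof:* Exchanging $\boldsymbol p$ and $\boldsymbol q$ exchanges the two parts of (5). So the three sets $C(\boldsymbol p,\boldsymbol q)$, $C(\boldsymbol q,\boldsymbol p)$ and $C(\boldsymbol z,\boldsymbol z)$ are closed. The literals lying in at least two of them form $C(\boldsymbol\ell,\boldsymbol\ell)$. This set is a union of intersections of closed sets, so $\boldsymbol\ell$ is feasible. From $\boldsymbol\ell\le\boldsymbol p+\boldsymbol q$ and Theorem 3.1(ii) we get $\boldsymbol w\cdot\boldsymbol\ell\le2\,\mathrm{OPT}$.

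The literals lying in all three sets form the closed set $C(\boldsymbol p',\boldsymbol q')$, where $\boldsymbol p'$ and $\boldsymbol q'$ are the coordinatewise minimum and maximum of $\boldsymbol p,\boldsymbol q,\boldsymbol z$. Minimality gives $\boldsymbol w\cdot(\boldsymbol p'+\boldsymbol q')\ge\boldsymbol w\cdot(\boldsymbol p+\boldsymbol q)$. Since

$$\boldsymbol p'+\boldsymbol\ell+\boldsymbol q'=\boldsymbol p+\boldsymbol q+\boldsymbol z,$$

it follows that $\boldsymbol w\cdot\boldsymbol\ell\le\boldsymbol w\cdot\boldsymbol z$. For the last assertion, take $\boldsymbol z$ optimal. ∎

In particular, all variables with $p_j=q_j$ can be fixed at that value simultaneously without changing the optimum. For binary variables these are exactly the integer components of $\boldsymbol h$, which gives [9, Lemma 7.1].

To compare with the notation of [9], put $\boldsymbol x^+=\boldsymbol p$ and $\boldsymbol x^-=-\boldsymbol q$. Conditions (5) become the monotone system of that paper, and the closed sets of minimum capacity become its optimal integer solutions. Our $\boldsymbol h$ and $\boldsymbol\ell$ are then its vectors $\boldsymbol m^*$ and $\boldsymbol\ell$. The lower bound is therefore the same, and Theorems 3.1(ii) and 4.1 also prove [9, Theorem 5.2] for the specific vectors named there.

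**Notes.** The contribution here is the reordering in Step 2, which we have not seen used for this purpose, and the short proof it allows. The other ingredients are known.

Threshold literals come from Hochbaum and Naor [10] and from an idea of Feder reported in [9]. The network is essentially that of [9], whose closing notes observe that it can also be reached through 2-SAT. The correspondence between closed sets and cuts is Picard's [15]. Network flows were applied to weighted 2-SAT by Feder [5], and networks of literals are standard in roof duality [3]. The rule in Step 3 and the argument that $T$ is closed are those of [1]. Strong components of a residual network are used to fix variables in [11]. Closure of the feasible set under medians is recorded in [13, Proposition 3.2], and the last part of Section 4 is an uncrossing argument of the kind used for persistency in [12].

The extension in [9, Section 6] to unbounded variables with coefficients $0,\pm1$ is a separate result and is not treated here.
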